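# The worst-case mean squared error of approximating Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate MCMC replaces a Markov kernel by a cheaper one that lies within $\epsilon$ of it in total variation. Johndrow, Mattingly, Mukherjee and Dunson bounded the mean squared error of the resulting time averages under a Doeblin condition, and left open whether the bound is sharp. We determine the worst-case stationary error after $n$ steps, up to a remainder that is exponentially small in $n\epsilon$. It is the squared worst-case bias plus a variance term governed by the mixing of the *exact* kernel. The upper bound holds for every uniformly ergodic exact kernel and needs no ergodicity of the approximation. We show that the remainder is necessary, identify it for small $\epsilon$, and show that it vanishes for reversible approximations and long paths. We also find the sharp $1/n$ term for arbitrary starting measures, and solve the compminimax problem for large budgets.

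*Keywords:* approximate MCMC; Doeblin condition; mean squared error; minimax; perturbation theory.

## 1. Introduction

Bayesian inference requires expectations $\mu f$ under a posterior distribution $\mu$ that is usually known only up to normalization. Markov chain Monte Carlo estimates them by time averages along a chain whose kernel $P$ preserves $\mu$. When steps of $P$ are expensive, one often runs a cheaper kernel $Q$ with $\sup_x\|P(x,\cdot)-Q(x,\cdot)\|_{TV}\le\epsilon$. Whether this pays depends on the mean squared error
$$
\Delta(\nu)=\mathbf E\big(\hat f_n-\mu f\big)^2,\qquad \hat f_n=\frac1n\sum_{k=0}^{n-1}f(X_k),
$$
where $(X_k)$ is the chain with kernel $Q$ and $X_0\sim\nu$.

Johndrow, Mattingly, Mukherjee and Dunson [6] study this problem when $P$ satisfies a Doeblin condition with constant $\alpha$. Their total variation bound is attained, but their mean squared error bound is not matched by their example. Let $|f|\le1$, $\epsilon<\alpha/2$ and $\eta=2\epsilon/\alpha$, and let $\pi$ be invariant for $Q$. Theorem 2.5 of [6] states that
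$$
\Delta(\pi)\le\eta^2+2S(n,\alpha_\epsilon),\qquad S(n,\alpha)=\frac{2-\alpha}{n\alpha}-\frac{2(1-\alpha)(1-(1-\alpha)^n)}{n^2\alpha^2}.\tag{1.1}
$$
Here $\alpha_\epsilon$ is the Doeblin constant of $Q$, which can be as small as $\alpha-2\epsilon$. Their example has error $\eta^2+(1-\eta^2)S(n,\alpha)$. Because of this gap, their *compminimax* choice of $\epsilon$, which minimizes the worst-case error for a given budget, is treated only conservatively for this loss.

There is a large literature on perturbed chains, surveyed in [13]. Bounds on marginal and invariant distributions are given in [8, 12], and [7] gives refinements for Gibbs samplers. Mean squared error bounds for exact chains with the correct leading term appear in [10, 11]. Three papers on time averages of approximate chains are closest to ours. Johndrow and Mattingly [4] compare coupled exact and approximate averages under a cross-Doeblin condition, with a variance term of order $1/(n\alpha^2)$. In [5] they use the Poisson equation of the exact kernel to treat unbounded functions, without sharp constants. Negrea and Rosenthal [9] prove $L^2$ analogues of (1.1), in which the spectral gap is reduced from $\alpha$ to $\alpha-\epsilon$. None of these identifies the worst-case error.

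Removing the factor 2 from (1.1) is elementary. Our main point is that $\alpha_\epsilon$ can be replaced by $\alpha$: an approximation can be maximally biased or can mix much more slowly than $P$, but it cannot do both. Write $R(n,\alpha,\epsilon)$ for the supremum of $\Delta(\pi)$. For all $n$ and all $0<\epsilon<\alpha<1$ we prove
$$
0\le R(n,\alpha,\epsilon)-\eta^2-v(\eta)S(n,\alpha)\le C\eta e^{-cn\epsilon}S(n,\alpha),\qquad v(\eta)=1-(\eta-1)_+^2,\tag{1.2}
$$
with universal constants $C,c>0$. For long paths, the ratio of the worst-case variance term in (1.1) to that in (1.2) is unbounded as $\epsilon\uparrow\alpha/2$. For $\epsilon\ge\alpha/2$, the kernel $Q$ need not be ergodic. We also identify the remainder in (1.2), treat arbitrary starting measures, and apply the results to compminimax optimality.

## 2. Error bounds

### 2.1. Preliminaries

The state space is Polish, and $\|\nu-\nu'\|_{TV}=\sup_A|\nu(A)-\nu'(A)|$. For a kernel $K$ put $\delta(K)=\sup_{x,y}\|K(x,\cdot)-K(y,\cdot)\|_{TV}$. We write $\operatorname{osc}\varphi=\sup\varphi-\inf\varphi$, and use the standard inequalities $\operatorname{osc}(K\varphi)\le\delta(K)\operatorname{osc}\varphi$ and $\delta(KK')\le\delta(K)\delta(K')$.

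**Assumption 2.1 (Mixing).** There are numbers $1=d_0\ge d_1\ge\dots\ge0$ with $d_{j+k}\le d_jd_k$ and $T=\sum_kd_k<\infty$, such that $\delta(P^k)\le d_k$ for all $k$.

Every uniformly ergodic kernel satisfies this with $d_k=\delta(P^k)$. The *Doeblin case*, studied in [6], is $d_k=\rho^k$ with $\rho=1-\alpha\in(0,1)$. There $T=1/\alpha$.

**Assumption 2.2 (Approximation error).** For all $x$, $\|P(x,\cdot)-Q(x,\cdot)\|_{TV}\le\epsilon$, where $0<\epsilon<1/T$.

In particular $|(Q-P)\varphi|\le\epsilon\operatorname{osc}\varphi$. We take $|f|\le1$ throughout. For general bounded $f$, the bounds are multiplied by $(\operatorname{osc}f)^2/4$. Set
$$
w_0=\frac1n,\qquad w_k=\frac{2(n-k)_+}{n^2}\quad(k\ge1),\qquad S_n=\sum_kw_kd_k,\qquad \eta=2\epsilon T.
$$
The weights $w_k$ sum to one. In the Doeblin case $S_n=S(n,\alpha)$. If also $\epsilon<\alpha/2$, we write
$$
\alpha'=\alpha-2\epsilon=\alpha(1-\eta),\qquad\kappa=1-\alpha'.
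$$
Then $\delta(Q)\le\kappa$ by the triangle inequality, so $Q$ has a unique invariant probability measure.

Let $\pi$ be any invariant probability measure of $Q$, and let $\operatorname{cov}$ denote covariance under $\pi$. Put $m=\pi f$ and $B=m-\mu f$. Replacing $f$ by $-f$ if necessary, we assume $B\ge0$. Since $|f-m|\le\frac{1+f}2(1-m)+\frac{1-f}2(1+m)$, we have $\pi|f-m|\le1-m^2$. This gives the Grüss-type inequality
$$
\operatorname{cov}(f,\varphi)\le\tfrac12(1-m^2)\operatorname{osc}\varphi.\tag{2.1}
$$
Applied to $\varphi=Q^kf$, it already removes the factor 2 from (1.1).

To go further, define
$$
\lambda_j=\frac{d_j}T,\qquad\psi_j=\frac{(Q-P)P^jf}{2\epsilon d_j},\qquad\psi=\sum_j\lambda_j\psi_j,\qquad u_j=1-\pi\psi_j,\qquad u=\sum_j\lambda_ju_j,
$$
with $\psi_j=0$ if $d_j=0$. Note that $|\psi_j|\le1$. The next lemma shows that $u$ measures the shortfall of the bias from its maximum, and also controls the excess variance.

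**Lemma 2.1.** *We have $B=\eta\,\pi\psi=\eta(1-u)$, so $u\in[0,1]$. Moreover $\Delta(\pi)=B^2+I+J$, where*
$$
I=\sum_kw_k\operatorname{cov}(f,P^kf)\le(1-m^2)S_n,
$$
$$
J=\eta\sum_{i,j\ge0}\lambda_jw_{i+j+1}\operatorname{cov}(f,Q^i\psi_j)\le\eta\sum_{i\ge0}w_{i+1}\min\{(1+m)u,\ (1-m^2)\delta(Q^i)\}.
$$

*Proof.* The telescoping identity for $Q^k-P^k$, used also in [6, 8, 12], reads
$$
Q^kf=P^kf+\eta\sum_{i+j=k-1}\lambda_jQ^i\psi_j.\tag{2.2}
$$
Integrating against $\pi$ and letting $k\to\infty$ gives $B=\eta\,\pi\psi$. Substituting (2.2) into $\Delta(\pi)=B^2+\sum_kw_k\operatorname{cov}(f,Q^kf)$ gives the decomposition. The bound on $I$ follows from (2.1).

Since $1-\psi_j\ge0$ and $\pi Q=\pi$,
$$
\operatorname{cov}(f,Q^i\psi_j)=\pi\big((m-f)\,Q^i(1-\psi_j)\big)\le(1+m)u_j.\tag{2.3}
$$
By (2.1), this covariance is also at most $(1-m^2)\delta(Q^i)$. Now use $w_{i+j+1}\le w_{i+1}$, and Jensen's inequality in $j$ for the concave function given by the minimum. ∎

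The remainder in (1.2) will be described by the following function. For $0<a<1$ and $\tau>0$, let
$$
\Phi(a,\tau)=\sup_{\ell\in\{0,1,\dots\}}\Phi_\ell(a,\tau),\qquad\Phi_\ell(a,\tau)=\big(1-(1-a)^\ell\big)^2+\frac{(1-a)^\ell(1+a\ell)}\tau.
$$
Let $u_\tau$ be the smallest root in $(0,1]$ of $u=e^{-2\tau(1-u)}$, and put $\Phi^*(\tau)=1-u_\tau^2+u_\tau/\tau$.

**Lemma 2.2.** *The supremum is attained at some $\ell<2\tau/a$. The function $\Phi$ is continuous, and*
$$
\max\{1,1/\tau\}\le\Phi(a,\tau)\le\Phi^*(\tau)\le1+e^{1-2\tau}/\tau.
$$
*For $\tau\le1/2$ we have $\Phi(a,\tau)=1/\tau$. As $a\to0$ and $\tau'\to\tau$, we have $\Phi(a,\tau')\to\Phi^*(\tau)$.*

*Proof.* Direct calculation gives
$$
\Phi_{\ell+1}-\Phi_\ell=a(1-a)^\ell\big[2-(2-a)(1-a)^\ell-a(\ell+1)/\tau\big],
$$
which is negative once $a(\ell+1)\ge2\tau$. This proves attainment and continuity. The lower bound comes from $\ell=0$ and $\ell\to\infty$.

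Let $g(u)=(1-u)^2+u\log(e/u)/\tau$. Since $a\ell\le-\ell\log(1-a)$, we have $\Phi_\ell\le g((1-a)^\ell)$. The function $\tau g'(u)=\log(1/u)-2\tau(1-u)$ is strictly convex, vanishes at $1$, and is stationary at $1/(2\tau)$. Hence $g$ is maximized over $(0,1]$ at $u_\tau$, and $u_\tau\le1/(2\tau)$. Also $u_\tau=1$ when $\tau\le1/2$.

Substitution gives $g(u_\tau)=\Phi^*(\tau)$, and $u_\tau=e^{2\tau u_\tau-2\tau}\le e^{1-2\tau}$. For the limit, use $\Phi\le\Phi^*$, the continuity of $\Phi^*=\max g$, and the choice $\ell=\lfloor a^{-1}\log(1/u_\tau)\rfloor$. ∎

### 2.2. Main results

**Theorem 2.3.** *There are universal constants $C,c>0$ with the following property. Under Assumptions 2.1 and 2.2, for every invariant probability measure $\pi$ of $Q$ and every $n\ge1$,*
$$
\Delta(\pi)\le\eta^2+\big(1+C\eta e^{-cn\epsilon}\big)S_n.
$$
*In the Doeblin case, the $1$ in parentheses can be replaced by $v(\eta)=1-(\eta-1)_+^2$.*

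The proof is in the Appendix. In the setting of [6], the remainder can be made explicit.

**Theorem 2.4.** *In the Doeblin case with $\epsilon<\alpha/2$, put $\tau=n\epsilon(1-\eta)^2$. Then*
$$
\Delta(\pi)\le S(n,\alpha)+\eta^2\,\Phi(\alpha',\tau)\le\eta^2+S(n,\alpha)+\eta^2\,\frac{e^{1-2\tau}}\tau.
$$

*Proof.* Let $G=\sum_iw_{i+1}\min\{u,\kappa^i\}$. By Lemma 2.1,
$$
\Delta(\pi)\le\eta^2(1-u)^2+(1-m^2)S_n+\eta(1+|m|)G\le\eta^2(1-u)^2+S_n+\eta G+\frac{\eta^2G^2}{4S_n}.
$$
The function $(1-r)\sum_iw_{i+1}r^i=w_1-\sum_{i\ge1}(w_i-w_{i+1})r^i$ is nonincreasing on $[0,1)$, and $w_{i+1}\le2w_i$. Hence
$$
G\le\sum_iw_{i+1}\kappa^i\le\frac1{1-\eta}\sum_iw_{i+1}\rho^i\le\frac{2S_n}{1-\eta}.
$$
It follows that $\eta G+\eta^2G^2/(4S_n)\le\eta G/(1-\eta)$.

Put $H(u)=\sum_{i\ge0}\min\{u,\kappa^i\}$. Since $G\le2H(u)/n$,
$$
\Delta(\pi)\le S_n+\eta^2\big[(1-u)^2+\alpha'H(u)/\tau\big].
$$
The function $H$ is affine on each interval $[\kappa^{\ell+1},\kappa^\ell]$, and $\alpha'H(\kappa^\ell)=\kappa^\ell(1+\alpha'\ell)$. So the bracket is convex on each such interval and equals $\Phi_\ell(\alpha',\tau)$ at $u=\kappa^\ell$. It equals $1$ at $u=0$. It is therefore at most $\Phi(\alpha',\tau)$, and Lemma 2.2 gives the second inequality. ∎

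A Metropolis–Hastings chain run on an approximate likelihood is reversible. For reversible approximations the remainder disappears.

**Theorem 2.5.** *In the Doeblin case with $\epsilon<\alpha/2$, suppose that $Q$ is reversible with respect to $\pi$ and that $n\epsilon(1-\eta)\ge2$. Then $\Delta(\pi)\le\eta^2+S(n,\alpha)$.*

*Proof.* By reversibility, the covariance in (2.3) equals $\pi\big((1-\psi_j)\,Q^i(m-f)\big)$. The function $Q^i(m-f)$ has mean zero and oscillation at most $2\kappa^i$, so this covariance is at most $2\kappa^iu_j$. Thus
$$
J\le\frac{4\eta u}{n\alpha'}=\frac{2\eta^2u}{n\epsilon(1-\eta)}\le\eta^2u.
$$
Since $B^2\le\eta^2(1-u)$ and $I\le S_n$, the result follows. ∎

Next we give the sharp form of the bound for general starting measures in [6, Theorem 2.6]. Define
$$
F(m)=\frac{(2-\alpha)(1-m^2)+2\eta(1-m)}\alpha,\qquad V=\max_{\eta-1\le m\le1}F(m).
$$
For $\eta\le1/2$ the maximum is at $m=-\eta/(2-\alpha)$, and $V=(2-\alpha+\eta)^2/(\alpha(2-\alpha))$.

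**Theorem 2.6.** *In the Doeblin case with $\epsilon<\alpha/2$, for every probability measure $\nu$,*
$$
\Delta(\nu)\le\eta^2+\frac Vn+\frac{212}{(n\alpha')^2}.
$$

*Proof.* Let $\varphi_k=(f-m)\,Q^k(f-m)$. Then $|\varphi_k|\le4\kappa^k$, so $|\nu Q^s\varphi_k-\pi\varphi_k|\le8\kappa^{s+k}$. Expanding $(\hat f_n-m)^2$ and summing over $s$ and $k$ gives
$$
\big|\Delta(\nu)-\Delta(\pi)-2B\,\mathbf E_\nu(\hat f_n-m)\big|\le16/(n\alpha')^2.\tag{2.4}
$$

Put $y_k=\rho^{-k}(\sup P^kf-\pi P^kf)\in[0,2]$, and let $H=H(u)$ as above. We have $(\nu-\pi)Q^i\psi_j\le\min\{u_j,2\kappa^i\}$. Apply $\nu-\pi$ to (2.2) and use Jensen's inequality to obtain
$$
2B\,\mathbf E_\nu(\hat f_n-m)\le\frac{2\eta}n\sum_k\rho^ky_k+\frac{4\eta H}n.
$$
Lemma 2.1 gives $J\le4\eta H/n$. It remains to bound $A=I+\frac{2\eta}n\sum_k\rho^ky_k$.

The function $\varphi=\rho^{-k}(\sup P^kf-P^kf)$ takes values in $[0,2]$ and has mean $y_k$. Therefore
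$$
\rho^{-k}\operatorname{cov}(f,P^kf)=\pi((m-f)\varphi)=\pi((f-m)(2-\varphi))\le\min\{(1+m)y_k,\ (1-m)(2-y_k)\}.
$$
After adding $\eta y_k$, the right side is concave and piecewise affine in $y_k$, with maximum at $y_k=1-m$ or $y_k=2$. For $k=0$ we use $y_0\le1-m$ instead. This yields
$$
nA\le1-m^2+2\eta(1-m)+\frac{2\rho}\alpha\max\{1-m^2+\eta(1-m),\ 2\eta\}.
$$
The right side equals $F(m)$ for $m\le1-\eta$, and is at most $F(1-\eta)\le V$ for $m>1-\eta$.

Now $m\ge B-1=\eta-1-\eta u$, and $|F'|\le6/\alpha$ on $[-1,1]$. Also $H\ge u\sum_i\kappa^i\ge u/\alpha$. Hence $nA\le V+6\eta H$. Collecting terms,
$$
\Delta(\nu)\le\eta^2(1-u)+\frac Vn+\frac{14\eta H}n+\frac{16}{(n\alpha')^2}.
$$
Finally use $H\le\ell u+\kappa^\ell/\alpha'$ with $\ell=\lfloor n\eta/14\rfloor$. With $x=n\alpha'\eta/14$, we have $\kappa^\ell\le e^{1-x}$, so
$$
\frac{14\eta H}n\le\eta^2u+\frac{196\,xe^{1-x}}{(n\alpha')^2}\le\eta^2u+\frac{196}{(n\alpha')^2}.\qquad∎
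$$

### 2.3. Sharpness

In this subsection and the next section we work in the Doeblin case. The supremum defining $R(n,\alpha,\epsilon)$ is over all state spaces and all admissible $P$, $Q$, $\pi$ and $f$. Our examples depend continuously on $\alpha$ and $\epsilon$, so the lower bounds also hold under the strict inequalities assumed in [6].

**Theorem 2.7.**

*(a) For $0<\epsilon<\alpha$, some reversible two-state example has $\Delta(\pi)=\eta^2+v(\eta)S(n,\alpha)$.*

*(b) For $\epsilon<\alpha/2$, some two-state example has $\Delta(\nu)\ge\eta^2+V/n-22/(n\alpha')^2$.*

*(c) If $\theta:=4\eta+2/(n\alpha)\le1/2$, then*
$$
R(n,\alpha,\epsilon)\ge S(n,\alpha)+\eta^2\,\Phi\Big(\alpha,\frac{n\epsilon}{1-\theta}\Big).
$$

*Proof.* Fix an integer $\ell\ge0$ and take the state space $\{+,0,1,\dots,\ell\}$. Let $f(+)=1$ and $f=-1$ elsewhere. For a function $z$ with values in $[-1,1]$, define a kernel $K_z$ as follows.

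- With probability $\rho$ the chain *holds*: $+$ stays at $+$, and $i$ moves to $\min\{i+1,\ell\}$.
- With probability $\alpha$ it *refreshes*: from $x$ it moves to $+$ with probability $(1+z(x))/2$, and otherwise to $0$.

Then $K_zf=\rho f+\alpha z$ and $\|K_z(x,\cdot)-K_{z'}(x,\cdot)\|_{TV}=\alpha|z(x)-z'(x)|/2$. If $z$ is constant, then $\delta(K_z)\le\rho$ and the invariant mean of $f$ is $z$.

*Parts (a) and (b).* Take $\ell=0$, $P=K_{m-\eta}$ and $Q=K_m$, where $m\in[\eta-1,1]$. Then $B=\eta$ and $\Delta(\pi)=\eta^2+(1-m^2)S(n,\alpha)$. The choice $m=(\eta-1)_+$ proves (a).

For (b), let $m$ maximize $F$ and start at $+$. Then $\mathbf E(\hat f_n-m)=(1-m)(1-\rho^n)/(n\alpha)$. The claim follows from (2.4), the bound $\rho^n\le1/(n\alpha)$, and the formula for $S(n,\alpha)$.

*Part (c).* Put $u=\rho^\ell$, $z_0=-\eta(1-u)$ and $\psi=1-2\cdot\mathbf 1_{\{\ell\}}$. Take $P=K_{z_0}$ and $Q=K_{z_0+\eta\psi}$, which is allowed since $\eta\le1/2$. Thus $Q$ is biased upward except after a long run of negative values, when it is biased downward. Since $P^jf=z_0+\rho^j(f-z_0)$, every $\psi_j$ equals $\psi$.

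In the stationary $Q$-chain, $X_i=\ell$ exactly when $f(X_{i-\ell})=-1$ and the last $\ell$ steps were holds. Hence $\pi(\{\ell\})=u(1-m)/2$. The identity $m-z_0=\eta\,\pi\psi$ becomes $m=\eta um$. So $m=0$ and $B=\eta(1-u)$.

Let $c_k=\operatorname{cov}(f,Q^kf)$. The same description of the event $X_i=\ell$ gives
$$
\operatorname{cov}(f,Q^i\psi)=-2\,\mathbf E\big[f(X_0)\mathbf 1\{X_i=\ell\}\big]=u\,c_{(i-\ell)_+}.
$$
Since $\operatorname{cov}(f,P^kf)=\rho^k$, induction in (2.2) shows that $c_k\ge\rho^k$. Therefore $\operatorname{cov}(f,Q^i\psi)\ge\min\{u,\rho^i\}$, and $I=S(n,\alpha)$.

We have $w_k\ge\frac2n(1-\frac kn)$ for $k\ge1$, and $\sum_j\lambda_j(j+1)=1/\alpha$. With $L=\ell+1/\alpha$, summing geometric series gives
$$
\sum_i\min\{u,\rho^i\}=uL,\qquad\sum_i\Big(i+\frac1\alpha\Big)\min\{u,\rho^i\}\le u\Big(\frac{\ell^2}2+\frac{2\ell}\alpha+\frac2{\alpha^2}\Big)\le2uL^2.
$$
Consequently
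$$
J\ge\frac{2\eta uL}n\Big(1-\frac{2L}n\Big)=\eta^2\,\frac{u(1+\alpha\ell)}{n\epsilon}\Big(1-\frac{2L}n\Big).
$$
Let $\tau=n\epsilon/(1-\theta)\le2n\epsilon$. By Lemma 2.2, we can choose $\ell$ attaining $\Phi(\alpha,\tau)$ with $\ell<2\tau/\alpha\le2n\eta$. Then $2L/n\le\theta$, so $B^2+J\ge\eta^2\Phi(\alpha,\tau)$. ∎

Part (a) and Theorem 2.3 prove (1.2). Part (a) also shows that Theorem 2.5 is attained, and part (b) shows that the coefficient $V$ in Theorem 2.6 is exact. Part (c) identifies the remainder.

**Corollary 2.8.** *If $\alpha$ is fixed, $\epsilon\to0$ and $n\epsilon\to\tau\in(0,\infty)$, then*
$$
\frac{R(n,\alpha,\epsilon)-S(n,\alpha)}{\eta^2}\longrightarrow\Phi(\alpha,\tau).
$$
*If instead $\alpha\to0$, $\eta\to0$ and $n\epsilon\to\tau$, the limit is $1-u_\tau^2+u_\tau/\tau$. Moreover, whenever $\alpha\le1/2$ and $\theta\le1/2$,*
$$
R(n,\alpha,\epsilon)\ge\eta^2+\big(1+\tfrac14\eta e^{-6n\epsilon}\big)S(n,\alpha).
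$$

*Proof.* In both limits $\theta\to0$, because $1/(n\alpha)=\eta/(2n\epsilon)$. The limits therefore follow from Theorem 2.4, Theorem 2.7(c) and Lemma 2.2.

For the last claim, take $\tau=n\epsilon/(1-\theta)\le2n\epsilon$ and $\ell=\lceil2\tau/\alpha\rceil$. Since $\rho\ge1/2$ and $\rho^{1/\alpha}\ge1/4$,
$$
\Phi_\ell(\alpha,\tau)-1\ge\frac{\rho^\ell}\tau\ge\frac{16^{-\tau}}{2\tau}\ge\frac{e^{-6n\epsilon}}{4n\epsilon}.
$$
Finally, $\eta^2/(4n\epsilon)=\eta/(2n\alpha)\ge\eta S(n,\alpha)/4$. ∎

So the remainder in Theorem 2.3 has the right form, and only the constants $C$ and $c$ can be improved. The second limit has a transition at $n\epsilon=1/2$. Below it, the asymptotically extremal example is unbiased and uses all of $\epsilon$ to slow its mixing. Above it, the example has bias $\eta(1-u_\tau)$, which rises to $\eta$ exponentially fast in $\tau$.

## 3. Optimal computation

Following [6], suppose that an approximation with error $\epsilon$ runs $s(\epsilon)$ times faster than $P$. A budget of $t$ exact steps then buys $\lfloor ts(\epsilon)\rfloor$ approximate steps. A compminimax $\epsilon$ is one that minimizes $R(\lfloor ts(\epsilon)\rfloor,\alpha,\epsilon)$ over $[0,\alpha/2]$. For the exact kernel, (2.1) and the symmetric two-state chain give $R(t,\alpha,0)=S(t,\alpha)$.

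Assume that $s$ is continuous and strictly increasing on $[0,\alpha/2]$, with $s(0)=1$ and $s_1=s'(0)\in(0,\infty)$. Take $t$ to be an integer. Since $R$ is nondecreasing in $\epsilon$, it suffices to consider
$$
\epsilon_k=s^{-1}(1+k/t),\qquad k=0,1,\dots,\lfloor t(s(\alpha/2)-1)\rfloor.
$$
This is the smallest error that buys $k$ extra steps. Define
$$
\beta=\frac{\alpha(2-\alpha)s_1}4,\qquad\tau_k=\frac k{s_1},\qquad D(0)=0,\qquad D(k)=\frac{4\tau_k}{\alpha^2}\big(\tau_k\Phi(\alpha,\tau_k)-\beta\big)\quad(k\ge1).
$$

**Theorem 3.1.** *As $t\to\infty$,*
$$
\min_\epsilon R(\lfloor ts(\epsilon)\rfloor,\alpha,\epsilon)=S(t,\alpha)+t^{-2}\min_{k\ge0}D(k)+o(t^{-2}).
$$
*For large $t$, every $k$ for which $\epsilon_k$ is compminimax minimizes $D$. If $\beta<1$, the exact kernel is compminimax for all large $t$. If $\beta>1$, it is strictly suboptimal for all large $t$.*

*Proof.* Put $\sigma^2=(2-\alpha)/\alpha$. There is a constant $A$ with $s(\epsilon)\le1+A\epsilon$ on $[0,\alpha/2]$, so $\epsilon_k\ge k/(At)$. By Theorem 2.7(a) and the formula for $S$,
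$$
t^2\big[R(t+k,\alpha,\epsilon_k)-S(t,\alpha)\big]\ge\frac{4k^2}{A^2\alpha^2}-\sigma^2k-\frac2{\alpha^2}.
$$
The left side is zero at $k=0$, so its minimizers lie in a finite set that does not depend on $t$.

For fixed $k\ge1$ we have $t\epsilon_k\to\tau_k$ and $t^2[S(t+k,\alpha)-S(t,\alpha)]\to-\sigma^2k$. By Corollary 2.8, the left side converges to $4\tau_k^2\Phi(\alpha,\tau_k)/\alpha^2-\sigma^2k=D(k)$. Since $D(k)\to\infty$, the first two claims follow.

By Lemma 2.2, $\tau\Phi(\alpha,\tau)\ge1$, with equality for $\tau\le1/2$. If $\beta<1$, then $D(k)>0$ for all $k\ge1$. If $\beta>1$, then $s_1>4$, so $\tau_1<1/4$ and $D(1)<0$. ∎

The optimal $\epsilon$ is thus of order $1/t$ when $\beta>1$. This is exactly the regime in which $n\epsilon$ is bounded and $\Phi$ matters. The linear speedup in the experiments of [6] has $s_1=198/\alpha$, so $\beta>49$, and some approximation beats the exact kernel at every large budget. A comparison based on (1.1) with $\alpha_\epsilon=\alpha$ requires a speedup of about two, and so selects the exact kernel at every large budget. The true gain is of order $t^{-2}$, which is small compared with the error itself.

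## 4. Discussion

Once the path length is large compared with $1/\epsilon$, the worst-case error of a stationary approximation can be read off from the exact kernel and $\epsilon$. No estimate of the mixing of the approximation is needed.

The results have some limits. For non-reversible approximations, the remainder is identified exactly only as $\eta\to0$. The constants in Theorem 2.3 are not optimized, and Theorem 2.4 is the version to use numerically. Sharpness is proved for the Doeblin case rather than for every sequence $(d_k)$, and the result for arbitrary starting measures requires $\epsilon<\alpha/2$.

## Appendix A. Proof of Theorem 2.3

Put $b=\lfloor4T\rfloor$. Since $T\ge1$, we have $3T\le b\le4T$. Monotonicity gives $d_b\le T/(b+1)\le1/4$.

### Part (a): A lower bound on $S_n$

We show that
$$
S_n\ge\tfrac14\min\{1,T/n\}.\tag{A.1}
$$
Let $r=\lfloor n/2\rfloor+1$ and $T_r=\sum_{k<r}d_k$. Since $w_k\ge1/n$ for $k<r$, we have $S_n\ge T_r/n$. If $T_r\ge r/2$, then $S_n\ge1/4$. Otherwise $d_r\le T_r/r<1/2$. Then $T\le T_r+d_rT$ gives $T_r\ge T/2$, which proves (A.1).

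### Part (b): The case $\eta\le1/4$

Identity (2.2) holds for every function bounded by one, so $\delta(Q^b)\le d_b+\eta\le1/2$. Hence $\delta(Q^i)\le2^{-\lfloor i/b\rfloor}$. By Lemma 2.1, for every integer $\ell\ge0$,
$$
J\le\frac{2\eta}n\sum_i\min\{2u,2^{-\lfloor i/b\rfloor}\}\le\frac{16\eta T}n\big(u\ell+2^{-\ell}\big).
$$
Take $\ell=\lfloor n\epsilon/8\rfloor=\lfloor n\eta/(16T)\rfloor$. Since $B^2\le\eta^2(1-u)$,
$$
\Delta(\pi)\le\eta^2+S_n+\frac{32\eta T}n\,2^{-n\epsilon/8}.
$$
With (A.1), this proves the theorem for $n\ge T$. For $n<T$ we have $n\epsilon<1$, and Lemma 2.1 gives $J\le\eta\le4\eta S_n$, which suffices.

### Part (c): Reduction when $1/4<\eta<2$

Now $Q$ need not mix. Set $\gamma=1/6000$. If $n<T/\gamma$, then $n\epsilon<1/\gamma$ and $S_n\ge\gamma/4$. The theorem then follows from $\Delta(\pi)\le4$ for large enough $C$. So assume $n\ge T/\gamma$.

We use the Poisson equation of the exact kernel, as in [3, 5]. Let $h$ be $\sum_k(P^kf-\mu f)$, shifted by a constant so that $|h|\le T$. Then $h-Ph=f-\mu f$ and $(Q-P)h=\eta\psi$. Therefore
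$$
f=\mu f+\eta\psi+r,\qquad r:=h-Qh,\qquad\pi r=0,\qquad|r|\le4.
$$
Let $(X_t)_{t\in\mathbb Z}$ be the stationary $Q$-chain. Fix $j$ and define
$$
a_i=w_{i+j+1},\qquad W_j=\sum_ia_i,\qquad N=\sum_ia_i\,r(X_{-i}),
$$
$$
q_i=\mathbf E|\psi_j(X_0)-\psi(X_{-i})|,\qquad\bar q=\sum_ia_iq_i,\qquad E_j=\mathbf E[\psi_j(X_0)N]-\eta\bar q.
$$
By Lemma 2.1, $B^2+J=\eta\sum_j\lambda_j\Gamma_j$, where
$$
\begin{aligned}
\Gamma_j&=\eta\,\pi\psi\,\pi\psi_j+\sum_ia_i\operatorname{cov}(f,Q^i\psi_j)\\
&=(1-W_j)B\,\pi\psi_j+\eta\sum_ia_i\mathbf E[\psi(X_{-i})\psi_j(X_0)]+\mathbf E[\psi_j(X_0)N].
\end{aligned}
$$
For $x,y\in[-1,1]$ we have $xy\le1-|x-y|$. It follows that $\Gamma_j\le\eta-(1-W_j)(\eta-B)+E_j$. Hence
$$
\Delta(\pi)\le\eta^2+(1-m^2)S_n-\eta(\eta-B)\sum_j\lambda_j(1-W_j)+\eta\sum_j\lambda_jE_j.\tag{A.2}
$$

### Part (d): Control of $E_j$

Always $E_j\le4$. We show that
$$
E_j\le48\,e^{-\gamma^2n/(648T)}\qquad\text{for }j<\lfloor n/2\rfloor.\tag{A.3}
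$$
The idea is that $\psi_j(X_0)$ can be correlated with past noise only if $\psi_j$ varies along the path, and the term $-\eta\bar q$ pays for that variation.

Let $M=n-1-j\ge n/2$, so that $a_i=2(M-i)_+/n^2$. Put $p_k=\mathbf E|\psi_j(X_k)-\psi_j(X_0)|$. By stationarity, $p_k$ is subadditive and $p_k\le q_i+q_{i+k}$ for all $i\ge0$.

Let $K=\lfloor n/8\rfloor$, which is at least $n/9$. For $i<2K$ we have $a_i\ge1/(2n)$. Summing over $i<K$ gives, for $k\le K$,
$$
Kp_k\le2\sum_{i<2K}q_i\le4n\bar q.
$$
So $p_k\le36\bar q$ for $k\le K$. By subadditivity,
$$
p_k\le324\,\bar q\qquad(0\le k\le n).\tag{A.4}
$$

The variables $\xi_t=h(X_t)-Qh(X_{t-1})$ are martingale differences, and $\xi_{t+1}=r(X_t)+h(X_{t+1})-h(X_t)$. With $Y_L=\xi_{2-L}+\dots+\xi_1$, we obtain
$$
N=\frac2{n^2}\sum_{L=1}^M\ \sum_{i=0}^{L-1}r(X_{-i})=\frac2{n^2}\sum_{L=1}^M\big[h(X_{1-L})-h(X_1)+Y_L\big].
$$
By stationarity,
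$$
\mathbf E\big[\psi_j(X_0)\big(h(X_{1-L})-h(X_1)\big)\big]=\mathbf E\big[\big(\psi_j(X_L)-\psi_j(X_0)\big)h(X_1)\big]\le Tp_L.
$$
Since $\mathbf E[\psi_j(X_{1-L})Y_L]=0$,
$$
\mathbf E[\psi_j(X_0)Y_L]=\mathbf E\big[\big(\psi_j(X_0)-\psi_j(X_{1-L})\big)Y_L\big]\le\gamma n\,p_{L-1}+2\,\mathbf E(|Y_L|-\gamma n)_+.
$$

A sum of $k$ consecutive $\xi_t$ is at most $4k+2T$ in absolute value. In particular $|Y_L|\le6n$. Split $Y_L$ into consecutive blocks of length at most $b$, using at most $n/b+1\le n/T$ blocks. The block sums are martingale differences bounded by $18T$.

The Azuma–Hoeffding inequality [1, 2] states that a sum of $k$ martingale differences bounded by $A$ exceeds $x$ in absolute value with probability at most $2e^{-x^2/(2kA^2)}$. It gives
$$
\mathbf E(|Y_L|-\gamma n)_+\le12n\,e^{-\gamma^2n/(648T)}.
$$
Combining these estimates with (A.4),
$$
\mathbf E[\psi_j(X_0)N]\le648\,(T/n+\gamma)\,\bar q+48\,e^{-\gamma^2n/(648T)}.
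$$
Since $648(T/n+\gamma)\le1296\gamma<1/4<\eta$, this proves (A.3).

### Part (e): Conclusion

Submultiplicativity gives $\sum_{j\ge k}\lambda_j\le d_k\le4^{-\lfloor k/b\rfloor}$. Together with (A.3) and $E_j\le4$, this shows that $\sum_j\lambda_jE_j\le C_1e^{-c_1n/T}$ for universal $C_1,c_1>0$. Since $S_n\ge T/(4n)$ and $n\epsilon\le n/T$, the last term in (A.2) is at most $C\eta e^{-cn\epsilon}S_n$. The third term in (A.2) is nonpositive, which proves the first assertion.

In the Doeblin case,
$$
\sum_j\lambda_j(1-W_j)=\sum_kw_k\sum_{j\ge k}\lambda_j=S_n.
$$
Also $m\ge B-1$. The second and third terms of (A.2) therefore sum to at most
$$
\big[1-(B-1)_+^2-\eta(\eta-B)\big]S_n.
$$
The bracket is nondecreasing in $B\in[0,\eta]$, because its derivative is $\eta-2(B-1)_+\ge0$ when $\eta\le2$. At $B=\eta$ it equals $v(\eta)$. This proves the second assertion. ∎
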